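# The semimartingale property of the Kalman–Bucy filter under uncertainty

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the minimum mean square estimator (MMSE) of a linear signal under a convex $g$-expectation as a process in time. The worst-case prior changes with the horizon, so classical filtering theory gives no equation for this process. We first prove that the MMSE is nevertheless an Itô process if the data have bounded variation in time, or if $\nabla_z g$ is Lipschitz. The first case includes $\kappa$-ignorance, and there we also identify the gain and the derivative of the minimax error. We then show that both hypotheses are sharp on the Hölder scale. Whenever $(1+\alpha)(1+\gamma)<2$, there is an arbitrarily small convex generator, $C^{1,\alpha}$ in $z$ and $C^\gamma$ in $t$, whose MMSE is not a semimartingale.

**Key words.** Kalman–Bucy filtering; drift uncertainty; $g$-expectation; worst-case prior; time inconsistency; semimartingale

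**AMS subject classifications.** 60G35, 93E11, 62M20, 60G48

## 1 Introduction

The Kalman–Bucy filter owes its role in control and finance to the fact that it has a stochastic differential. Under a probability $\mathbb P$, let the signal $x$ and the observation $y$ satisfy
$$
dx_t=B_tx_t\,dt+\sigma_t\,dw_t,\qquad dy_t=H_tx_t\,dt+dv_t,\qquad y_0=0, \tag{1.1}
$$
with $x_0$ deterministic. Let $(\mathcal Z_t)$ be the filtration of $y$. The estimates $\bar x_t=\mathbb E[x_t|\mathcal Z_t]$ solve a different least squares problem for each $t$, yet they fit together:
$$
d\bar x_t=B_t\bar x_t\,dt+\bar K_t\,dI_t,\qquad dI_t=dy_t-H_t\bar x_t\,dt .
$$
Here $\bar K$ is the Kalman gain, and the innovation $I$ is a Brownian motion that generates $(\mathcal Z_t)$.

Suppose now that the drifts are uncertain, in the sense of Chen and Epstein [3]. Ji, Kong and Sun studied minimax estimation with uncertainty in the signal [6] and in the observation [7]. Ji, Kong, Sun and Zhang [8] allowed both and added a penalty. They defined the MMSE $\hat x_t$ as the solution of
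$$
\min_\zeta\ \mathcal E_g\big[|x_t-\zeta|^2\big], \tag{1.2}
$$
where $\mathcal E_g$ is a convex $g$-expectation [11] and $\zeta$ is $\mathcal Z_t$-measurable. Other approaches are due to Allan and Cohen [1], who treat parameter uncertainty by optimal control, and to Zhang and Xiong [14], who treat nonlinear signals by mean-field control.

In this paper we ask whether the solutions of (1.2) still fit together: *is $t\mapsto\hat x_t$ a semimartingale?*

The papers [6, 7, 8] fix $t$, find a worst-case prior, and write down the filtering equation under that prior (see [8, Theorems 3.5 and 3.6]). The solution of that equation equals the MMSE at the chosen time $t$. For another time the argument supplies another prior, and in general no prior serves all times (Proposition 3.2). As the horizon advances, the observer therefore reinterprets the old data. The direct bound on this revision over a step $\delta$ is of order $\sqrt\delta$, which is too large to sum.

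Our first result, Theorem 3.8, shows that the revisions add up to an absolutely continuous drift under either of two hypotheses: bounded variation of the data in time, or a Lipschitz gradient of $g$. It holds in every dimension and for uncertainty of any size. For scalar $\kappa$-ignorance the gain is given by soft thresholding (Corollary 3.9). The main step is a telescoping bound on the loss caused by using a prior at the wrong horizon. Comparing optimizers at neighboring parameter values in this way is familiar from envelope theorems [10].

Our second result, Theorem 4.3, shows that the answer is negative in general, for every scalar system with constant coefficients and nondegenerate noise. In particular, the equation in [8, Theorem 3.6] cannot be read as an equation for the process $\hat x$ under the hypotheses of that paper. A failure of the semimartingale property for a different nonlinear estimator, a conditional median, was proved by Prokaj and Bondici [12] by other methods.

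Section 2 sets up the problem. Section 3 derives the filtering equation, and Section 4 constructs the counterexamples. The Appendix contains the quoted results and a proof of the saddle point property.

## 2 Preliminaries and problem formulation

Let $W=(w,v)$ be a standard Brownian motion in $\mathbb R^{n+m}$ on $[0,T]$, with filtration $(\mathcal F_t)$. All filtrations are augmented. The matrices $B,\sigma,H$ in (1.1) are deterministic, measurable and bounded. We have normalized the observation noise and omitted deterministic additive drifts, which can be subtracted. We write $|\cdot|$ for the Euclidean or Frobenius norm and $\|\cdot\|_p$ for the norm of $L^p(\mathbb P)$.

### 2.1 Priors and convex generators

**Definition 2.1.** A *convex generator* is a progressively measurable function $g(\omega,t,z)$ that is convex and $\mu$-Lipschitz in $z\in\mathbb R^{n+m}$ and satisfies $g(\omega,t,0)=0$.

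Its conjugate $f(t,\vartheta)=\sup_z\{\langle z,\vartheta\rangle-g(t,z)\}$ is nonnegative, and is infinite for $|\vartheta|>\mu$. Whenever we need a subgradient of $g$, we take the one of least norm, which is a measurable choice.

Let $\Theta$ be the set of progressive processes $\theta=(\theta_1,\theta_2)$ with $|\theta|\le\mu$. Define $P^\theta=L_T^\theta\cdot\mathbb P$ by $dL^\theta=L^\theta\langle\theta,dW\rangle$, $L^\theta_0=1$, and write $E^\theta$ for its expectation. Then $W^\theta=W-\int\theta\,dt$ is a $P^\theta$-Brownian motion. (The sign of $\theta$ is opposite to that in [8].) The penalty is
$$
A_t(\theta)=E^\theta\int_0^tf(r,\theta_r)\,dr .
$$

For $X\in L^2(\mathcal F_t)$, one sets $\mathcal E_g[X]=Y_0$, where
$$
Y_s=X+\int_s^tg(r,Z_r)\,dr-\int_s^t\langle Z_r,dW_r\rangle. \tag{2.1}
$$
Taking expectations under $P^\theta$ gives
$$
\mathcal E_g[X]-E^\theta X+A_t(\theta)=E^\theta\int_0^t\big[g(r,Z_r)+f(r,\theta_r)-\langle Z_r,\theta_r\rangle\big]dr\ge0. \tag{2.2}
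$$
Equality holds exactly when $\theta_r\in\partial g(r,Z_r)$ a.e. This yields the representation $\mathcal E_g[X]=\sup_\theta\{E^\theta X-A_t(\theta)\}$ of [4], which we also use for $X\in L^p$, $p>1$.

For random variables, $X=O(\eta)$ means that $\|X\|_p\le C_p\eta$ for every $p<\infty$, with constants independent of $\theta$ and of the times involved. Both $L^\theta_t$ and $1/L^\theta_t$ are $O(1)$. By Hölder's inequality, $\mathbb P$ may be replaced by any $P^\theta$ in this definition, and conditional expectations under any $P^\theta$ preserve such bounds. Likewise,
$$
\|X\|_p^2\le C_p\,E^\theta|X|^2,\qquad 1\le p<2. \tag{2.3}
$$

### 2.2 Problem formulation

As in [8], the minimum in (1.2) is over $\zeta\in L^{2+\epsilon}(\mathcal Z_t)$ for a fixed $\epsilon>0$. Put
$$
\pi_t^\theta=E^\theta[x_t|\mathcal Z_t],\qquad e^\theta_t=x_t-\pi^\theta_t,\qquad J_t(\theta)=E^\theta|e_t^\theta|^2-A_t(\theta),\qquad V(t)=\sup_\theta J_t(\theta).
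$$
The next lemma is essentially the fixed-horizon result of [8]. The Appendix proves it in the form needed here.

**Lemma 2.2.** *For each $t$, the functional $J_t$ has a maximizer $\theta^t$. For any maximizer, $\hat x_t=\pi_t^{\theta^t}$ is the unique solution of (1.2), and $\mathcal E_g[|x_t-\hat x_t|^2]=V(t)$. For all $\theta$ and $\zeta$,*
$$
E^\theta|\pi^\theta_t-\hat x_t|^2\le V(t)-J_t(\theta),\qquad E^{\theta^t}|\zeta-\hat x_t|^2\le\mathcal E_g[|x_t-\zeta|^2]-V(t). \tag{2.4}
$$

We fix a maximizer $\theta^t$ for each $t$. No measurability in $t$ is required. For $s<t$, define the *revision* and the *regret* by
$$
\Delta(s,t)=\pi_s^{\theta^t}-\hat x_s,\qquad \mathcal R(s,t)=V(s)-J_s(\theta^t)\ge0 .
$$
By (2.3) and (2.4),
$$
\|\Delta(s,t)\|_p^2\le C_p\,\mathcal R(s,t),\qquad 1\le p<2. \tag{2.5}
$$

## 3 The filtering equation under $g$-expectation

### 3.1 Filtering under a fixed prior

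For $e\in\mathbb R^n$ and $k\in\mathbb R^{n\times m}$, set $z_t(e,k)=(2\sigma_t^\top e,-2k^\top e)$ and
$$
\begin{aligned}
\ell_t(e,k,\vartheta)&=|\sigma_t|^2+|k|^2+2\langle e,(B_t-kH_t)e\rangle+\langle z_t(e,k),\vartheta\rangle-f(t,\vartheta),\\
F_t(e,k)&=|\sigma_t|^2+|k|^2+2\langle e,(B_t-kH_t)e\rangle+g(t,z_t(e,k)).
\end{aligned}
$$
Then $\ell_t\le F_t$, with equality when $\vartheta\in\partial g(t,z_t(e,k))$. Define also
$$
\hat\theta_t=E^\theta[\theta_t|\mathcal Z_t],\qquad K_t^\theta=E^\theta\big[e^\theta_t(H_te^\theta_t+\theta_{2,t})^\top\big|\mathcal Z_t\big]=O(1).
$$
We omit the superscript $\theta$ when the prior is clear.

**Lemma 3.1.** *Let $\theta\in\Theta$, $s<t$ and $\delta=t-s$.*

(i) *We have $d\pi^\theta=a^\theta dt+K^\theta dI$, where $a^\theta$ is $(\mathcal Z_t)$-progressive and $O(1)$.*

(ii) *We have $e_t-e_s=O(\sqrt\delta)$ and $E^\theta[e_t-e_s|\mathcal F_s]=O(\delta)$. If $X=O(1)$ is $\mathcal F_s$-measurable, then $E^\theta[X|\mathcal Z_t]-E^\theta[X|\mathcal Z_s]=O(\sqrt\delta)$.*

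(iii) *If $A_t(\theta)<\infty$, then*
$$
J_t(\theta)-J_s(\theta)=\int_s^tE^\theta\ell_r(e_r,K_r,\theta_r)\,dr. \tag{3.1}
$$
*Moreover, for $k\in L^2(\mathcal Z_r,P^\theta)$,*
$$
E^\theta\ell_r(e_r,k,\theta_r)=E^\theta\ell_r(e_r,K_r,\theta_r)+E^\theta|k-K_r|^2. \tag{3.2}
$$

**Proof.** Theorem 5.1 gives
$$
d\pi=(B\pi+\sigma\hat\theta_1)dt+K\big(dy-(H\pi+\hat\theta_2)dt\big).
$$
This proves (i) and shows that
$$
de=\big[(B-KH)e+\sigma(\theta_1-\hat\theta_1)-K(\theta_2-\hat\theta_2)\big]dt+\sigma\,dw^\theta-K\,dv^\theta. \tag{3.3}
$$
Part (ii) follows from (3.3) and from Theorem 5.1 applied to the constant process $X$.

For (3.1), apply Itô's formula to $|e|^2$. The terms containing $\hat\theta$ have mean zero because $E^\theta[e_r|\mathcal Z_r]=0$. Finally, the part of $\ell_r$ that depends on $k$ is $|k|^2-2\langle k,e(H_re+\vartheta_2)^\top\rangle$, which gives (3.2). ∎

Lemma 3.1 would answer our question if one prior were worst-case for every horizon. This fails even for $g(z)=\mu(\sqrt{1+|z|^2}-1)$.

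**Proposition 3.2.** *Let $\sigma$ be the identity, and let $g$ be deterministic and strictly convex in $z$. Then no $\theta$ maximizes $J_t$ for all $t\in[0,T]$.*

**Proof.** Suppose that $\theta$ does. Let $Z^t$ be the integrand in (2.1) for $X=|e_t|^2$. By Lemma 2.2 and (2.2), $\theta\in\partial g(\cdot,Z^t)$ a.e. on $[0,t]$. Strict convexity forces $Z^t=Z^T=:Z$ there. Hence
$$
|e_t|^2=V(t)-\int_0^tg(r,Z_r)\,dr+\int_0^t\langle Z_r,dW_r\rangle,\qquad t\le T,
$$
where $V$ is absolutely continuous by (3.1). Comparing this with (3.3), written under $\mathbb P$, gives $Z_t=z_t(e_t,K_t)$ and
$$
F_t(e_t,K_t)+2\langle e_t,K_t\hat\theta_{2,t}-\hat\theta_{1,t}\rangle=V'(t)\quad\text{a.e.}
$$
Under $\mathbb P$, the law of $e_t$ given $\mathcal Z_t$ is a nondegenerate Gaussian for $t>0$. So for a.e. $(t,\omega)$, this identity holds with $e_t$ replaced by any $e\in\mathbb R^n$. Then $e\mapsto g(t,z_t(e,K_t))$ is a Lipschitz polynomial, and hence affine. This contradicts strict convexity. ∎

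### 3.2 Estimates of the regret

**Assumption 3.3.** One of the following holds.

**(A)** There is a nondecreasing right-continuous function $\Gamma:[0,T]\to\mathbb R$ such that, for all $s<t$, $z$ and $\omega$,
$$
|B_t-B_s|+|H_t-H_s|+|\sigma_t-\sigma_s|+\frac{|g(t,z)-g(s,z)|}{1+|z|}\le\Gamma(t)-\Gamma(s).
$$

**(B)** The gradient $\nabla_zg$ exists and is $c_g$-Lipschitz in $z$, uniformly in $(\omega,t)$.

Under (A) we may assume that $\Gamma(t)-\Gamma(s)\ge t-s$. Condition (A) holds for every time-invariant model, with no smoothness of $g$.

We use the static problem
$$
h_t(\theta)=\min\big\{E^\theta F_t(e_t^\theta,k):k\in L^2(\mathcal Z_t,P^\theta)\big\}. \tag{3.4}
$$
The function $F_t(e,k)-|k|^2$ is convex in $k$, with Lipschitz constant $2|H_t||e|^2+2\mu|e|$. So there is a unique minimizer $k_t^\theta$, and
$$
E^\theta F_t(e_t,k)\ge h_t(\theta)+E^\theta|k-k_t^\theta|^2. \tag{3.5}
$$
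Replacing $k^\theta_t$ by $0$ on an arbitrary set in $\mathcal Z_t$ shows that
$$
|k_t^\theta|\le E^\theta\big[2|H_t||e_t|^2+2\mu|e_t|\,\big|\,\mathcal Z_t\big].
$$
Thus $k^\theta_t=O(1)$, and $h$ is bounded.

**Lemma 3.4.** *Under (A), there is a constant $C_0$ such that, for all $\theta$ and $s<t$,*
$$
h_s(\theta)+\tfrac12E^\theta|k^\theta_t-k^\theta_s|^2\le h_t(\theta)+C_0\big(\Gamma(t)-\Gamma(s)\big).
$$

**Proof.** Let $\delta=t-s$, and write $k_t=k'+k''$ with $k'=E^\theta[k_t|\mathcal Z_s]$. Choose an $\mathcal F_s$-measurable $\vartheta\in\partial g(s,z_s(e_s,k'))$, and put $M(e)=e(H_se+\vartheta_2)^\top$. By (A) and the orthogonality of $k'$ and $k''$,
$$
\begin{aligned}
h_t+C\big(\Gamma(t)-\Gamma(s)\big)&\ge E^\theta F_s(e_t,k_t)\ge E^\theta\ell_s(e_t,k_t,\vartheta)\\
&=E^\theta\ell_s(e_t,k',\vartheta)+E^\theta|k''|^2-2E^\theta\langle k'',M(e_t)\rangle .
\end{aligned}
$$

The function $\ell_s(\cdot,k',\vartheta)$ is a quadratic polynomial whose coefficients are $\mathcal F_s$-measurable and $O(1)$. By Lemma 3.1(ii), the choice of $\vartheta$, and (3.5),
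$$
E^\theta\ell_s(e_t,k',\vartheta)\ge E^\theta F_s(e_s,k')-C\delta\ge h_s+E^\theta|k'-k_s|^2-C\delta .
$$

Since $k''$ is $\mathcal Z_t$-measurable and centered given $\mathcal Z_s$,
$$
E^\theta\langle k'',M(e_t)\rangle=E^\theta\big\langle k'',\,M(e_t)-M(e_s)+E^\theta[M(e_s)|\mathcal Z_t]-E^\theta[M(e_s)|\mathcal Z_s]\big\rangle .
$$
The second factor is $O(\sqrt\delta)$ by Lemma 3.1(ii). Hence
$$
2E^\theta\langle k'',M(e_t)\rangle\le\tfrac12E^\theta|k''|^2+C\delta .
$$
Combine these estimates and use $E^\theta|k_t-k_s|^2=E^\theta|k'-k_s|^2+E^\theta|k''|^2$. ∎

**Lemma 3.5.** *The function $V$ is Lipschitz. Under (A), for every $t<T$,*
$$
\liminf_{\delta\downarrow0}\frac{V(t+\delta)-V(t)}\delta\ge h_t(\theta^t).
$$

**Proof.** By (3.1) and $f\ge0$, we have $V(t)-V(s)\le J_t(\theta^t)-J_s(\theta^t)\le C(t-s)$. For the opposite bound, continue $\theta^s$ after time $s$ by an element of $\partial g(r,0)$, at which $f$ vanishes. Then (3.1) gives $V(t)\ge V(s)-C(t-s)$.

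Now fix $t$ and $\eta>0$, and consider the Moreau envelope
$$
g^\eta(r,z)=\min_{z'}\Big\{g(r,z')+\frac{|z-z'|^2}{2\eta}\Big\}.
$$
It is convex, $C^1$ and $\mu$-Lipschitz, and $g-\eta\mu^2/2\le g^\eta\le g$. Define $F^\eta$ with $g^\eta$ in place of $g$. Let $k=O(1)$ solve (3.4) for $F^\eta$ and $\theta^t$. Put $z=z_t(e_t,k)$ and $\vartheta=\nabla g^\eta(t,z)$. The first-order condition reads
$$
k=E^{\theta^t}\big[e_t(H_te_t+\vartheta_2)^\top\big|\mathcal Z_t\big].
$$

Let $\theta=\theta^t$ on $[0,t]$, and let $\theta_r=\nabla g^\eta(r,z)$ for $r>t$. As $r\downarrow t$, the convex functions $g^\eta(r,\cdot)$ converge to $g^\eta(t,\cdot)$, so $\theta_r\to\vartheta$. The filtration $(\mathcal Z_r)$ is right-continuous, so $K_r^\theta\to k$ in every $L^p$. Since $g^\eta\le g$, we also have
$$
f(r,\theta_r)\le\langle z,\theta_r\rangle-g^\eta(r,z).
$$
Therefore
$$
\liminf_{r\downarrow t}E^\theta\ell_r(e_r,K_r,\theta_r)\ge E^{\theta^t}F_t^\eta(e_t,k)\ge h_t(\theta^t)-\eta\mu^2/2 .
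$$
Use $V(t+\delta)-V(t)\ge J_{t+\delta}(\theta)-J_t(\theta)$ and (3.1), and then let $\eta\to0$. ∎

Set
$$
U(t)=V(t)+C_0\int_0^t\Gamma(r)\,dr,\qquad\Lambda(t)=h_t(\theta^t)+C_0\Gamma(t).
$$

**Proposition 3.6.** *Under (A), $U$ is convex, and $U'(t-)\le\Lambda(t)\le U'(t+)$ on $(0,T)$. The function $\Lambda$ is bounded and nondecreasing, and for $s<t$,*
$$
\mathcal R(s,t)+\frac13\int_s^tE^{\theta^t}\big|K_r^{\theta^t}-k_t^{\theta^t}\big|^2dr\le(t-s)\big(\Lambda(t)-\Lambda(s)\big). \tag{3.6}
$$

**Proof.** Take $\theta=\theta^t$. For $r<t$, use (3.2), the inequality $\ell\le F$, and Lemma 3.4:
$$
\begin{aligned}
E^\theta\ell_r(e_r,K_r,\theta_r)&\le h_r(\theta)-E^\theta|K_r-k_r|^2\\
&\le\Lambda(t)-C_0\Gamma(r)-\tfrac12E^\theta|k_t-k_r|^2-E^\theta|K_r-k_r|^2\\
&\le\Lambda(t)-C_0\Gamma(r)-\tfrac13E^\theta|K_r-k_t|^2 .
\end{aligned}
$$
By (3.1), the left side integrates over $[s,t]$ to $V(t)-V(s)+\mathcal R(s,t)$. So the left side of (3.6) is at most
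$$
(t-s)\Lambda(t)-\big(U(t)-U(s)\big). \tag{3.7}
$$

In particular, (3.7) is nonnegative. Thus the slope $q_s(t)=(U(t)-U(s))/(t-s)$ is at most $\Lambda(t)$. By Lemma 3.5, $\Lambda(t)$ is at most the lower right derivative of $U$ at $t$. The function $q_s$ is locally Lipschitz on $(s,T]$, and
$$
q_s'(t)=\frac{U'(t)-q_s(t)}{t-s}\ge0\quad\text{a.e.}
$$
Hence every $q_s$ is nondecreasing, which means that $U$ is convex. The stated bounds on $\Lambda$ follow. Finally,
$$
U(t)-U(s)\ge(t-s)U'(s+)\ge(t-s)\Lambda(s).
$$
Inserting this in (3.7) proves (3.6) and the monotonicity of $\Lambda$. ∎

**Proposition 3.7.** *Under (B), $\mathcal R(s,t)\le C(t-s)^2$.*

**Proof.** Let $\theta=\theta^t$, $e=e^\theta$, $\delta=t-s$, and
$$
\Xi=E^\theta\Big[|e_t|^2-|e_s|^2-\int_s^tf(r,\theta_r)\,dr\,\Big|\,\mathcal F_s\Big].
$$
Then $V(t)=J_s(\theta)+E^\theta\Xi$. Let $\theta'$ equal $\theta^s$ up to time $s$ and $\theta$ afterwards. Since $V(t)=\mathcal E_g[|e_t|^2]$,
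$$
V(t)\ge E^{\theta'}|e_t|^2-A_t(\theta')=E^{\theta^s}|e_s|^2-A_s(\theta^s)+E^{\theta^s}\Xi\ge V(s)+E^{\theta^s}\Xi .
$$
Hence $\mathcal R(s,t)\le E^\theta\Xi-E^{\theta^s}\Xi$.

We claim that $\Xi=O(\delta)$. Let $(Y,Z)$ solve (2.1) with $X=|e_t|^2$. On $[s,t]$, the pair $(Y-|e_s|^2,Z)$ solves the same equation with a terminal value that is $O(\sqrt\delta)$. Theorem 5.2 gives $\int_s^t|Z|^2dr=O(\delta)$. Since $\theta\in\partial g(\cdot,Z)$, we have $0\le f(r,\theta_r)\le2\mu|Z_r|$, so $\int_s^tf\,dr=O(\delta)$. Lemma 3.1(ii) handles the remaining terms.

Put $d=\big\|(L_s^\theta)^{1/2}-(L_s^{\theta^s})^{1/2}\big\|_2$. The claim and the Cauchy–Schwarz inequality give
$$
\mathcal R(s,t)\le C\delta d. \tag{3.8}
$$

Under (B),
$$
g(r,z)+f(r,\vartheta)-\langle z,\vartheta\rangle\ge\frac{|\vartheta-\nabla g(r,z)|^2}{2c_g}.
$$
Apply (2.2) at horizon $s$ to $X=|x_s-\hat x_s|^2$. For this $X$ we have $\theta^s=\nabla g(\cdot,Z)$ and $J_s(\theta)\le E^\theta X-A_s(\theta)$. Thus
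$$
c_g\,\mathcal R(s,t)\ge\tfrac12E^\theta\int_0^s|\theta_r-\theta_r^s|^2dr\ge d^2 .
$$
The last inequality holds because the middle term is the relative entropy of the two priors on $\mathcal F_s$, which dominates $d^2$. Together with (3.8), this proves the result. ∎

### 3.3 The equation of the MMSE

**Theorem 3.8.** *Under Assumption 3.3, the MMSE has a continuous modification that satisfies*
$$
d\hat x_t=(B_t\hat x_t+\lambda_t)\,dt+K_t\,(dy_t-H_t\hat x_t\,dt),\qquad\hat x_0=x_0. \tag{3.9}
$$
*Here $\lambda$ and $K$ are $(\mathcal Z_t)$-progressive, $\lambda\in L^p(dt\otimes d\mathbb P)$ for all $p<2$, and $K\in L^p(dt\otimes d\mathbb P)$ for all $p<\infty$.*

*Under (A), the gain and the minimax error are given by the static problem (3.4). That is, for a.e. $t$ and every maximizer $\theta^t$,*
$$
K_t=k_t^{\theta^t}\ \text{ a.s.},\qquad V'(t)=h_t(\theta^t). \tag{3.10}
$$

**Proof.** In case (B), put $\Lambda(t)=Ct$. In both cases, (2.5) gives
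$$
\|\Delta(s,t)\|_p^2\le C_p(t-s)\big(\Lambda(t)-\Lambda(s)\big),\qquad p<2. \tag{3.11}
$$
By Lemma 3.1(i),
$$
\hat x_t-\hat x_s=\Delta(s,t)+\int_s^ta_r^{\theta^t}dr+\int_s^tK_r^{\theta^t}dI_r. \tag{3.12}
$$
In particular, $\hat x$ is continuous in $L^1$.

On each interval $(s,t]$ of the $j$-th dyadic partition of $[0,T]$, define
$$
a^j_r=\frac{\Delta(s,t)}{t-s}+a_r^{\theta^t},\qquad K^j_r=K_r^{\theta^t}.
$$
These processes are $(\mathcal Z_r)$-progressive, because $\Delta(s,t)$ is $\mathcal Z_s$-measurable. At the partition points,
$$
\hat x_t=x_0+\int_0^ta_r^j\,dr+\int_0^tK_r^j\,dI_r. \tag{3.13}
$$
We have $K^j_r=O(1)$, and the bounds (3.11) telescope:
$$
\int_0^T\|a_r^j\|_p^2\,dr\le C_p\big(1+\Lambda(T)-\Lambda(0)\big),\qquad p<2 .
$$

Along a subsequence, $a^j\to a$ weakly in $L^{3/2}$ and $K^j\to K$ weakly in $L^2$. The limits are progressive and have the integrability stated for $\lambda$ and $K$. Both integrals in (3.13) are bounded linear maps of their integrands. So (3.13) holds for $(a,K)$ at all dyadic times, and then at all times by continuity in $L^1$. This is (3.9), with $\lambda=a-B\hat x+KH(\hat x-\bar x)$.

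Now assume (A). Take $t\in(0,T)$ such that $U$ is differentiable at $t$, $\Gamma$ is continuous at $t$, and $t$ is a Lebesgue point of $r\mapsto\|a_r\|_{3/2}$ and of $r\mapsto K_r\in L^1(\mathbb P)$. Almost every $t$ qualifies. Proposition 3.6, which holds for any choice of maximizers, gives $V'(t)=h_t(\theta^t)$ and $\Lambda(s)\to\Lambda(t)$ as $s\uparrow t$. By (3.12),
$$
\int_s^t(K_r-K_r^{\theta^t})\,dI_r=\Delta(s,t)+\int_s^t(a^{\theta^t}_r-a_r)\,dr .
$$
By (3.11), the right side has $L^{3/2}$ norm $o(\sqrt{t-s})$. The Burkholder–Davis–Gundy and Cauchy–Schwarz inequalities yield
$$
\frac1{t-s}\int_s^t\|K_r-K_r^{\theta^t}\|_1\,dr\to0 .
$$
By (3.6) and (2.3), the average of $\|K_r^{\theta^t}-k_t^{\theta^t}\|_1$ over $[s,t]$ also tends to zero. Since $t$ is a Lebesgue point, $K_t=k_t^{\theta^t}$. ∎

**Corollary 3.9.** *Let $n=m=1$, let the coefficients be constant, and let $g(z)=\mu_1|z_1|+\mu_2|z_2|$. Put $M_{i,t}=E^{\theta^t}[\,|x_t-\hat x_t|^i\,|\mathcal Z_t]$ for $i=1,2$. Then (3.9) holds, and for a.e. $t$,*
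$$
\begin{aligned}
K_t&=\operatorname{sgn}(H)\,\big(|H|M_{2,t}-\mu_2M_{1,t}\big)^+,\\
V'(t)&=\sigma^2+2BV(t)+E^{\theta^t}\big[2\mu_1|\sigma|M_{1,t}-K_t^2\big].
\end{aligned}
$$

**Proof.** Condition (A) holds, and $f$ takes only the values $0$ and $\infty$, so $V(t)=E^{\theta^t}M_{2,t}$. Problem (3.4) reduces to the pointwise minimization of
$$
\sigma^2+k^2+2(B-kH)M_{2,t}+2(\mu_1|\sigma|+\mu_2|k|)M_{1,t}.
$$
The formulas now follow from (3.10). ∎

For $\mu_1=\mu_2=0$, these are the Kalman gain and the Riccati equation.

**Remark 3.10.** Equation (3.9) is not a closed recursion: the gain involves $\theta^t$, and $\lambda$ is obtained as a weak limit. However, it suffices to solve the minimax problem on a grid. Let the mesh be $\delta$, and let $s^+$ be the first grid point after $s$. Then (3.11) gives
$$
\int_0^T\big\|\hat x_s-\pi_s^{\theta^{s^+}}\big\|_p^2\,ds\le C_p\delta^2,\qquad p<2 .
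$$
So running an ordinary filter between grid points is accurate to first order.

## 4 MMSE under general convex generators

We now show that Assumption 3.3 cannot be dropped. In this section $n=m=1$, $\sigma=1$, and $B,H$ are arbitrary constants. Fix $\alpha,\gamma\ge0$ with
$$
(1+\alpha)(1+\gamma)<2. \tag{4.1}
$$
For $g$ differentiable in $z$, let $\|g\|_{\alpha,\gamma}$ be the least $C$ such that, for all arguments,
$$
|\nabla g(t,z)|\le C,\qquad|\nabla g(t,z)-\nabla g(t,z')|\le C|z-z'|^\alpha,\qquad|g(t,z)-g(s,z)|\le C|t-s|^\gamma|z| .
$$
A *signed sum* is a map $S(X)=\sum_i\pm(X_{t_i}-X_{t_{i-1}})$ with deterministic signs and finitely many deterministic increasing times. The signed sums of a semimartingale, in any filtration, are bounded in probability [13, Chapter II].

In the construction, the prior can bias a hidden sign $N$. A very small oscillating term in the loss decides which bias is worst. Each oscillation reverses the worst-case bias, and this moves the estimator by much more than the oscillating term itself.

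**Lemma 4.1.** *Let $0<\tau\le T/5$, $\eta>0$ and $j\ge1$. There exist a convex generator $g$ vanishing for $t\notin(\tau,5\tau)$, and a signed sum $S$ with times in $(\tau,5\tau)$, such that*
$$
\|g\|_{\alpha,\gamma}\le\eta,\qquad\mathbb P\big(|S(\hat x-\bar x)|>j\big)>1/200 .
$$

**Proof.** *Step 1: the generator.* By (4.1), we can choose exponents with
$$
1+\gamma<p_1<p_2,\qquad\alpha p_2<p_3<2-p_2 .
$$
For small $\delta>0$, put
$$
b=\delta^{p_1},\quad\varepsilon=\delta^{p_2},\quad\kappa=\delta^{p_3},\quad a=\sqrt{\varepsilon/\kappa},\quad c=\sqrt{\varepsilon/b}.
$$
As $\delta\to0$,
$$
a+c+\kappa\varepsilon^{-\alpha}+b\delta^{-1-\gamma}\to0,\qquad a^2\kappa^2=\kappa\varepsilon=o(bc\kappa),\qquad a\kappa/\delta\to\infty. \tag{4.2}
$$

Let $u_t=(\bar K_t,1)$ and $\Phi_t=\exp\int_0^t(B-\bar K_rH)\,dr$. For a smooth function $\phi$ with $\phi(0)=0$, put
$$
\mathsf D\phi=(\phi'-B\phi,\,-H\phi).
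$$
Adding the drift $\mathsf D\phi$ to $W$ adds $\phi$ to $x$ and leaves $y$ unchanged.

Independently of $\delta$, fix nonzero functions $\phi_i\in C_c^\infty(i\tau,(i+1)\tau)$, $i=1,\dots,4$, and $\chi\in C_c^\infty(3\tau,4\tau)$ such that
$$
\phi_2\ge0,\qquad\int\phi_2^2|u|^2dt=1,\qquad\int\chi\Phi\,dt=0,\qquad\phi_4=1\text{ on an open interval }D .
$$
Constants below may depend on these choices, but not on $\delta$, $t$ or $\theta$. Define the $\mathcal F_{4\tau}$-measurable Gaussian variables
$$
G_1=\int\langle\mathsf D\phi_1,dW\rangle,\quad G_2=\int\phi_2\langle u,dW\rangle,\quad G_3=\int\langle\mathsf D\phi_3,dW\rangle,\quad G_4=\int\chi\,dI ,
$$
and the signs $N=\operatorname{sgn}(G_1G_2)$, $\xi'=\operatorname{sgn}G_3$, $\xi=\operatorname{sgn}G_4$. With $b_t=b\cos(\pi t/\delta)$, set
$$
\psi_t=\phi_4(t)\big[a\xi N+\xi'(c+b_tN)\big],\qquad\beta=\mathsf D\psi,
$$
$$
g(t,z)=\kappa\phi_2(t)\,q(\langle u_t,z\rangle)+\langle\beta_t,z\rangle,\qquad q(r)=\sqrt{r^2+\varepsilon^2}-\varepsilon .
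$$
The process $\beta$ is progressive, since it vanishes before $4\tau$. So $g$ is a convex generator. From $|q'|\le1$ and $|q''|\le1/\varepsilon$ we obtain
$$
\|g\|_{\alpha,\gamma}\le C\big(a+c+\kappa\varepsilon^{-\alpha}+b\delta^{-1-\gamma}\big)\to0 .
$$
Moreover, $|r|-\varepsilon\le q(r)\le|r|$. Hence $f(t,\vartheta)$ is finite exactly when
$$
\vartheta=\beta_t+\rho\kappa\phi_2(t)u_t,\qquad|\rho|\le1,
$$
and in that case $f(t,\vartheta)\le\kappa\varepsilon\phi_2(t)$.

*Step 2: independence.* Let $Q=P^\beta$ and $\bar e=x-\psi-\bar x$. The pair $(x-\psi,y)$ solves (1.1) driven by the $Q$-Brownian motion $W^\beta$, which equals $W$ up to time $4\tau$. Thus, under $Q$, the processes $\bar e$ and $I$ are the classical error and innovation:
$$
d\bar e=(B-\bar KH)\bar e\,dt+dw^\beta-\bar K\,dv^\beta,\qquad dI=H\bar e\,dt+dv^\beta. \tag{4.3}
$$
Put $I^\circ_s=I_s-E_Q[I_s|G_4]$ and
$$
\mathcal Z^\circ_t=\sigma(I_s^\circ:s\le t),\qquad\mathcal G=\mathcal F_{3\tau}\vee\mathcal Z_T^\circ\vee\sigma(\bar e_s:s\in D).
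$$
For $t\in D$ we have $\mathcal Z_t=\mathcal Z_t^\circ\vee\sigma(G_4)$. We claim that under $Q$:

1. $G_1$ is independent of $(G_2,I)$;
2. $\bar e_t$ is independent of $\sigma(G_1,G_2)\vee\mathcal Z_t$;
3. $G_3$, $G_4$ and $\mathcal G$ are independent.

All the generating variables are jointly Gaussian, so it suffices to check covariances. The covariance of a linear functional of Brownian motion with a Wiener integral is the change in the functional when the integrand is added as a drift. Hence $G_1$ and $G_3$ are uncorrelated with $y$ and with $\bar e_t$, $t\in D$.

By disjointness of supports, $G_1$ is uncorrelated with $G_2$, and $G_3$ is independent of $\mathcal F_{3\tau}$. The variable $G_2$ is uncorrelated with $\bar e$ because $u\perp(1,-\bar K)$. The error $\bar e_t$ is independent of $\mathcal Z_t$, and so of $G_4$. Finally, $G_4$ is uncorrelated with $I^\circ$ by definition, and (4.3) gives
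$$
E_Q[G_4|\mathcal F_{3\tau}]=H\bar e_{3\tau}\Phi_{3\tau}^{-1}\int\chi\Phi\,dt=0 .
$$
This proves the claim.

*Step 3: the filter under any prior.* Let $t\in D$ and $A_t(\theta)<\infty$. Then $\theta=\beta+\rho\kappa\phi_2u$ on $[0,t]$ for a progressive process $|\rho|\le1$, and $A_t(\theta)\le C\kappa\varepsilon$. On $\mathcal F_t$ we have $P^\theta=L\cdot Q$, where $L$ is the stochastic exponential of $\kappa\int\rho\phi_2\langle u,dW\rangle$. This martingale is constant after $3\tau$ and has quadratic variation at most $\kappa^2$. So $L$ is $\mathcal F_{3\tau}$-measurable, and
$$
E_Q(L-1)^2\le e^{\kappa^2}-1,\qquad L-1=O(\kappa),\qquad1/L=O(1).
$$
Property 3 therefore persists under $P^\theta$, and $\xi,\xi'$ remain symmetric. The law of $\bar e_t$ is also unchanged, since $u\perp(1,-\bar K)$.

Put $\hat e=E^\theta[\bar e_t|\mathcal Z_t^\circ]$ and $\hat N=E^\theta[N|\mathcal Z_t^\circ]$. From
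$$
x_t=\bar x_t+\bar e_t+a\xi N+\xi'(c+b_tN)
$$
and property 3 we obtain
$$
\pi_t^\theta=\bar x_t+\hat e+a\xi\hat N, \tag{4.4}
$$
$$
J_t(\theta)=C_t+2cb_tE^\theta N-E^\theta\hat e^2-a^2E^\theta\hat N^2-A_t(\theta). \tag{4.5}
$$
Here $C_t=E_Q\bar e_t^2+a^2+c^2+b_t^2$ does not depend on $\theta$.

By property 1, $E_Q[N|\mathcal Z_t^\circ]=0$. Bayes' formula gives
$$
\hat N=\frac{E_Q[(L-1)N|\mathcal Z_t^\circ]}{E_Q[L|\mathcal Z_t^\circ]}=E_Q[(L-1)N|\mathcal Z_t^\circ]+O(\kappa^2).
$$
Also, $E^\theta N-E_Q\hat N=E_Q[(L-1)\hat N]$. Hence, for small $\delta$,
$$
\hat N=O(\kappa),\qquad E_Q\hat N^2\le4\kappa^2,\qquad|E^\theta N-E_Q\hat N|\le C\kappa^2. \tag{4.6}
$$

*Step 4: the worst-case bias alternates.* Let $t_i=i\delta\in D$, so that $b_{t_i}=(-1)^ib$. Test (4.5) with $\rho=(-1)^i\operatorname{sgn}G_1$. Then $L=\exp(\kappa\rho G_2-\kappa^2/2)$, so $\hat e=0$ by property 2. Under this prior, $\rho G_2$ is normal with mean $\kappa$ and variance $1$. Therefore
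$$
(-1)^iE^\theta N=E^\theta\operatorname{sgn}(\rho G_2)=\big(\sqrt{2/\pi}+o(1)\big)\kappa .
$$
The maximizer does at least as well as this test, and the last three terms of (4.5) are nonpositive. Thus
$$
2bc\,(-1)^iE^{\theta^{t_i}}N\ge2bc\big(\sqrt{2/\pi}+o(1)\big)\kappa-C\kappa\varepsilon .
$$
Let $\hat N_i$ denote $\hat N$ at time $t_i$ under $\theta^{t_i}$. By (4.2) and (4.6), for small $\delta$ and uniformly in $i$,
$$
(-1)^iE_Q\hat N_i\ge\kappa/2. \tag{4.7}
$$

*Step 5: the signed sum.* Let $S(X)=\sum(-1)^i(X_{t_i}-X_{t_{i-1}})$, summed over the indices with $t_{i-1},t_i\in D$. Their number $M$ is of order $1/\delta$. By (4.4),
$$
S(\hat x-\bar x)=S_0+\xi S_1,\qquad S_1=a\sum(-1)^i(\hat N_i-\hat N_{i-1}),
$$
where $S_0$ and $S_1$ are $\mathcal G$-measurable. By (4.6) and (4.7),
$$
E_QS_1\ge Ma\kappa,\qquad(E_QS_1^2)^{1/2}\le4Ma\kappa .
$$
The Cauchy–Schwarz inequality gives $Q(S_1\ge Ma\kappa/2)\ge1/64$. Since $\xi$ is a symmetric sign independent of $\mathcal G$,
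$$
Q\big(|S(\hat x-\bar x)|\ge Ma\kappa/2\big)\ge1/128 .
$$
As $\delta\to0$, we have $Ma\kappa\to\infty$ by (4.2). Also $\beta\to0$ uniformly, so $Q\to\mathbb P$ in total variation. Any sufficiently small $\delta$ therefore works. ∎

**Lemma 4.2.** *Let $g,g'$ be $\mu$-Lipschitz convex generators with $|g-g'|\le\eta|z|$. Their MMSEs satisfy $\|\hat x_t-\hat x'_t\|_1^2\le C\eta$.*

**Proof.** Both estimators are $O(1)$. By Theorem 5.2 and the optimality of $\hat x_t'$,
$$
\mathcal E_g[|x_t-\hat x_t'|^2]\le\mathcal E_{g'}[|x_t-\hat x_t'|^2]+C\eta\le\mathcal E_{g'}[|x_t-\hat x_t|^2]+C\eta\le V(t)+2C\eta .
$$
Now apply (2.4) and (2.3). ∎

**Theorem 4.3.** *Assume (4.1), and let $\mu>0$. There is a convex generator with $\|g\|_{\alpha,\gamma}\le\mu$ such that no modification of $\hat x$ is a semimartingale.*

*For every $\gamma<1$, the same conclusion holds for some sublinear $\mu$-Lipschitz generator with $|g(t,z)-g(s,z)|\le\mu|t-s|^\gamma|z|$.*

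**Proof.** Let $\tau_j=5^{-j}T$ and $\eta_1=\mu/2$. Given $\eta_j$, let $g_j$ and $S^j$ be provided by Lemma 4.1 for $(\tau_j,\eta_j,j)$. The sum $S^j$ involves finitely many times. By Lemma 4.2, we can choose $\eta_{j+1}\le\eta_j/2$ so small that
$$
\mathbb P\big(|S^j(\hat x-\bar x)|>j\big)>1/200 \tag{4.8}
$$
remains true when any $2\eta_{j+1}$-Lipschitz convex generator is added to $g_j$.

Put $g=\sum_jg_j$. Then $\|g\|_{\alpha,\gamma}\le\mu$. The MMSE at time $t$ depends only on the generator on $[0,t]$, and $g=g_j+\sum_{i>j}g_i$ on $[0,5\tau_j]$. So the MMSE for $g$ satisfies (4.8) for every $j$. The signed sums of $\bar x$ are bounded in probability, and hence those of $\hat x$ are not.

For the second statement, take $\alpha=0$ and $q(r)=|r|$ in Lemma 4.1. Differentiability of $q$ was used only for the regularity of $\nabla g$. ∎

**Remark 4.4.** Conditions (A) and (B) cover the endpoints $(\alpha,\gamma)=(0,1)$ and $(1,0)$ of the curve $(1+\alpha)(1+\gamma)=2$. By Theorem 4.3, neither exponent $1$ can be lowered. We do not settle the pairs with $\alpha,\gamma<1$ on or above this curve. The generators in Theorem 4.3 are random, as the definition in [8] allows, and we do not know whether a deterministic counterexample exists.

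## 5 Appendix

We state two standard results in the forms used above.

**Theorem 5.1** (Fujisaki, Kallianpur and Kunita [5]; see [9, Theorem 8.1]). *For $\theta\in\Theta$, the process $\nu=y-\int(H\pi^\theta+\hat\theta_2)\,dt$ is a $(\mathcal Z_t)$-Brownian motion under $P^\theta$. Suppose that $dX=\beta\,dt+\Sigma\,dw^\theta$ on $[s,T]$, where $X,\beta$ are progressive and $O(1)$, and $\Sigma$ is deterministic and bounded. Then $\tilde X_t=E^\theta[X_t|\mathcal Z_t]$ satisfies, on $[s,T]$,*
$$
d\tilde X_t=E^\theta[\beta_t|\mathcal Z_t]\,dt+E^\theta\big[(X_t-\tilde X_t)(H_tx_t+\theta_{2,t})^\top\big|\mathcal Z_t\big]\,d\nu_t .
$$

**Theorem 5.2** (a priori estimates; see [2, 4]). *Let $g,g'$ be $\mu$-Lipschitz generators vanishing at $z=0$. If $(Y,Z)$ solves (2.1) on $[s,t]$ and $p\ge2$, then*
$$
\Big\|\Big(\int_s^t|Z_r|^2dr\Big)^{1/2}\Big\|_p\le C_p\|X\|_p .
$$
*If $|g-g'|\le\eta|z|$, then $|\mathcal E_g[X]-\mathcal E_{g'}[X]|\le C\eta\|X\|_2$. The constants depend only on $p$, $\mu$ and $T$.*

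**Proof of Lemma 2.2.** As in [8, Lemmas 3.1 and 3.2], a mixture of two priors is a prior, whose drift is the density-weighted average of the two drifts. Hence $A_t(\theta)=\mathbb E\int_0^tL_r^\theta f(r,\theta_r)\,dr$ is convex in $L^\theta_T$.

The term $E^\theta|e^\theta_t|^2$ is the infimum of $\mathbb E[L_T^\theta|x_t-\zeta|^2]$ over bounded $\mathcal Z_t$-measurable $\zeta$. It is therefore concave and upper semicontinuous in $L_T^\theta\in L^2$. It is also bounded, and a drift in $\partial g(\cdot,0)$ has zero penalty, so $V(t)$ is finite.

By Mazur's lemma, there is a maximizing sequence $\theta_{(j)}$ whose densities $L_T^{j}$ converge in $L^2$. The limit is positive, since $1/L_T^j=O(1)$. Along a subsequence, the martingales $L^j$ converge uniformly and their integrands $L^j\theta_{(j)}$ converge a.e. So $\theta_{(j)}$ converges a.e. to some $\theta^t\in\Theta$, whose density is the limit density. By Fatou's lemma and the lower semicontinuity of $f$, $\theta^t$ is a maximizer.

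Now let $\theta^t$ be any maximizer, let $A_t(\theta)<\infty$, and write
$$
\mathcal L(\theta,\zeta)=E^\theta|x_t-\zeta|^2-A_t(\theta)=J_t(\theta)+E^\theta|\zeta-\pi_t^\theta|^2. \tag{5.1}
$$
Let $\zeta_\eta$ be the conditional mean of $x_t$ given $\mathcal Z_t$ under $(1-\eta)P^{\theta^t}+\eta P^\theta$. Convexity of the penalty gives
$$
V(t)\ge(1-\eta)\mathcal L(\theta^t,\zeta_\eta)+\eta\mathcal L(\theta,\zeta_\eta)\ge(1-\eta)V(t)+\eta\mathcal L(\theta,\zeta_\eta).
$$
The variable $\zeta_\eta$ lies on the segment from $\pi_t^{\theta^t}$ to $\pi_t^\theta$, and it tends to $\pi_t^{\theta^t}$ as $\eta\to0$. By dominated convergence, $\mathcal L(\theta,\pi_t^{\theta^t})\le V(t)$. Thus $(\theta^t,\pi_t^{\theta^t})$ is a saddle point of $\mathcal L$, and all the assertions follow from (5.1). ∎
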